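# Exact asymptotics for $\mathcal C^k$-approximation of rectified power units with rational functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the error of best approximation of $\max(x,0)^2$ in $\mathcal C^1([-1,1])$ by rational functions of degree $n$ is asymptotic to $\frac8e\sqrt n\,e^{-\pi\sqrt n}$. We obtain the corresponding formula for $\max(x,0)^p$ in $\mathcal C^k$ for all integers $0\le k<p$. From this we determine, up to constant factors, the best $\mathcal C^k$-error for every univariate spline of class $\mathcal C^k$, and in particular the best $\mathcal C^1$-error for every ReQU neural network with one input.

## 1 Introduction

Neural networks are often required to reproduce the derivatives of a function along with its values. Natural activations for this purpose are the *Rectified Power Units* $\operatorname{RePU}_p(x)=\max(x,0)^p$, especially $\operatorname{ReQU}=\operatorname{RePU}_2$ [1]. Rational activations offer a smooth alternative [2, 9, 10]. Comparisons between the two kinds of network rest on how well a single rectified unit can be approximated by a rational function.

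For the uniform norm this is a classical subject. Newman [5] discovered that rational functions of degree $n$ approximate $|x|$ on $[-1,1]$ at a root-exponential rate, and Vyacheslavov [12] found the exact order $e^{-\pi\sqrt n}$. Stahl [8] proved that the best error for $|x|^\alpha$ is
$$(4^{1+\alpha/2}|\sin(\pi\alpha/2)|+o(1))\,e^{-\pi\sqrt{\alpha n}}.$$
For piecewise analytic functions, Vyacheslavov [13] gave upper bounds that are sharp for particular targets. Darrow [3, Section 12] obtained the leading term of the logarithm of the uniform error for all such targets.

Much less is known once derivatives are included. Holler and Morina [4] showed that Newman's construction approximates ReQU in $\mathcal C^1([-1,1])$ faster than any power of $1/n$, and built their results on rational networks upon this estimate. They conjectured that the same construction converges to $\operatorname{RePU}_p$ in $\mathcal C^{p-1}$.

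We ask for the *best possible* error in these norms, a question that seems not to have been considered. As pointed out in [4], one cannot integrate an approximant of the derivative, since logarithms appear. Lower bounds meet a related obstacle. Differentiation may double the degree, so Stahl's theorem bounds the $\mathcal C^1$-error for ReQU from below only by $(8+o(1))e^{-\pi\sqrt{2n}}$. For the same reason, the zero counting behind the alternation theorem does not certify optimality. We replace alternation by a subharmonicity argument, which uses that a nearly optimal error function must oscillate at a prescribed frequency on most scales.

**Contributions.** Our main result is that the best $\mathcal C^k$-error for $\operatorname{RePU}_p$ in degree $n$ is asymptotic to
$$2^{p+1}\Big(\frac{\sqrt{(p-k)n}}{e}\Big)^{k}e^{-\pi\sqrt{(p-k)n}}.$$
For $k=0$ and odd $p$ this is Stahl's theorem, which we do not use. For $k\ge1$ we know of no earlier determination even of the exact order. We then find the exact order for arbitrary splines. Along the way we confirm the conjecture of [4].

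**Structure of the paper.** Section 2 contains estimates for Blaschke products and the construction of the approximants. Subsection 3.1 proves that these are asymptotically optimal. Subsection 3.2 treats splines and ReQU networks.

## 2 Auxiliary results

We begin with the quantity to be studied.

**Definition 1 (Best approximation).** The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. Let $\mathcal R_n$ be the set of real rational functions of degree at most $n$ without poles in $[-1,1]$. We put
$$\|f\|_{\mathcal C^k}=\max_{0\le j\le k}\ \max_{[-1,1]}|f^{(j)}|,\qquad E_{n,k}(f)=\inf_{R\in\mathcal R_n}\|f-R\|_{\mathcal C^k}.$$

In [4] denominators must be positive on all of $\mathbb R$. All our approximants have this property, so our results hold under either convention.

We fix integers $0\le k<p$ and write $a=p-k$. Constants $C,c>0$ and Landau symbols depend only on $p$ and $k$ unless stated otherwise. Zeros and poles are counted with multiplicity. For standard facts on subharmonic functions and Green functions we refer to [6].

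Following Newman [5], we associate with points $x_1,\dots,x_N>0$ the functions
$$B(z)=\prod_{j=1}^N\frac{x_j-z}{x_j+z},\qquad R_B(z)=\frac{z^p}{1+B(z)},\qquad \mathcal E_B(z)=\frac{z^pB(z)}{1+B(z)}.\tag{1}$$
With $P(z)=\prod_j(x_j+z)$ we have $R_B(z)=z^pP(z)/(P(z)+P(-z))$. Hence $R_B$ has degree at most $N+p$ and a denominator that is positive on $\mathbb R$. Since $B(-z)=1/B(z)$, the error $\operatorname{RePU}_p-R_B$ equals $\mathcal E_B(x)$ at $x\ge0$ and $(-1)^{p+1}\mathcal E_B(x)$ at $-x$. It therefore suffices to estimate $\mathcal E_B$ on $(0,1]$.

**Lemma 2.** *Let $z\ne0$ with $|\arg z|\le\pi/4$, and let $m$ be the number of the $x_j$ in $[|z|/e,e|z|]$. Then $|B(z)|\le e^{-m/6}$. If $m\ge1$ or $|z|\le\min_jx_j$, then $|1+B(z)|\ge1/7$.*

*Proof.* Let $u_j$ be whichever of $z/x_j$ and $x_j/z$ has modulus at most one, and put $s=\sum_j|u_j|$. The squared modulus of the $j$-th factor of $B$ is $(1-q_j)/(1+q_j)\le e^{-2q_j}$, where $q_j=2\operatorname{Re}u_j/(1+|u_j|^2)\ge|u_j|/2$. Thus $|B(z)|\le e^{-s/2}\le e^{-m/6}$. This also gives the second assertion if $m\ge1$ or $s\ge1/2$. If $|z|\le\min_jx_j$ and $s<1/2$, then $|1-B(z)|\le\sum_j|2u_j/(1+u_j)|\le2s<1$. ∎

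This already settles the conjecture of [4], whose approximants are the following.

**Corollary 3.** *Let $B$ have the zeros $e^{-j/\sqrt n}$, $0\le j<n$. Then $\|\operatorname{RePU}_p-R_B\|_{\mathcal C^{p-1}}=O(e^{-\sqrt n/12})$.*

*Proof.* For large $n$ and $e^{-\sqrt n}\le|z|\le3/2$ we have $m\ge\sqrt n/2$ in Lemma 2. For smaller $|z|$ we have $|z|\le\min_jx_j$. In both cases $|\mathcal E_B(z)|\le C|z|^{p-1}e^{-\sqrt n/12}$ in the sector. Now apply Cauchy's estimates on the discs $|z-x|\le x/2$, $0<x\le1$. ∎

The lower bound will start from a weighted form of Newman's integral inequality [5], which records the loss caused by misplaced zeros and poles. Put
$$d\mu=\frac{dx}{x\sqrt{1-x^2}},\qquad\vartheta(\zeta)=\min(|\arg\zeta|,\pi/2).$$
For a rational function $G\not\equiv0$ define the *defect*
$$D(G)=\sum_{G(\zeta)=0}\vartheta(\zeta)+\sum_{G(\zeta)=\infty}\vartheta(-\zeta),$$
where both sums run over $\mathbb C\setminus\{0\}$.

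**Lemma 4.** *If $G$ has degree at most $N$ and $0<\delta<1$, then*
$$\int_\delta^1\log\Big|\frac{G(-x)}{G(x)}\Big|\,d\mu\le\pi^2N-\pi D(G).$$

*Proof.* After factoring $G$, it suffices to show for $\zeta\neq0$ that
$$\int_\delta^1\log\Big|\frac{x+\zeta}{x-\zeta}\Big|\,d\mu\le\pi\Big(\frac\pi2-\vartheta(\zeta)\Big).$$
For $\operatorname{Re}\zeta\le0$ the integrand is nonpositive. For $\operatorname{Re}\zeta>0$ it is positive, so we may integrate over $(0,1)$. Differentiation in $u$ and analytic continuation give
$$\int_0^1\log\frac{1+ux}{1-ux}\,d\mu=\pi\arcsin u,\qquad u\notin(-\infty,-1]\cup[1,\infty).$$
For nonreal $\zeta$ write $u=1/\zeta=\sin(\alpha+i\beta)$ with $0<\alpha<\pi/2$. The real part of the integral is $\pi\alpha$, and $\tan|\arg\zeta|=\cot\alpha\,|\tanh\beta|\le\cot\alpha$ gives $\alpha\le\pi/2-|\arg\zeta|$. The case of real $\zeta$ follows from Fatou's lemma. ∎

It is convenient to prescribe an accuracy $e^{-L}$, with $L\to\infty$, and to ask for the necessary degree. We use the notation
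$$\ell=\lfloor L^{1/4}\rfloor,\qquad\lambda(x)=L+a\log x,\qquad I=\{x\in(0,1]:\lambda(x)\ge\ell\},$$
$$\nu(L)=\nu_{p,k}(L)=\frac1{\pi^2a}\Big[L^2+2L\log\Big(2^{p+1}\Big(\frac L{\pi e}\Big)^k\Big)\Big].\tag{2}$$

**Lemma 5.** *We have*
$$\int_I\Big(\lambda+\log2+k\log\frac{2\lambda}\pi\Big)d\mu=\frac{\pi^2}2\nu(L)+o(L).$$
*In particular, $2\int_I\lambda\,d\mu=\pi^2\nu(L)+O(L\log L)$.*

*Proof.* Write $d\mu=dx/x+d\mu_0$. The measure $\mu_0$ is positive, has mass $\log2$, and has density $O(x)$ near zero. It contributes $L\log2+O(\log L)$. Substituting $s=\lambda(x)$, we find that $dx/x$ contributes
$$\frac{L^2}{2a}+\frac La\Big(\log2+k\log\frac{2L}{\pi e}\Big)+O(\ell^2).$$
Adding and using $a+k=p$ gives the first assertion. The second follows since $\mu(I)=O(L)$. ∎

We now construct the approximants. Their zeros follow, to first order, the tapered distribution familiar from uniform approximation [11]. Placing nodes on the level sets of an analytic phase is also a known device; see for instance [3, Lemma 3.3]. The adaptation to derivatives is the term $k\log\Omega$ below, which compensates for differentiating an oscillation of frequency $\Omega$.

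**Lemma 6.** *There are products $B$ as in (1) with $\deg R_B\le\nu(L)+o(L)$ such that, uniformly on $(0,1]$,*
$$|\mathcal E_B^{(k)}|\le(1+o(1))e^{-L}\qquad\text{and}\qquad\mathcal E_B^{(j)}=o(e^{-L})\quad(0\le j<k).$$

*Proof.* We choose the main zeros, estimate their product, and then add $o(L)$ zeros near the endpoints.

**Choice of zeros.** The map $z=1/\cosh w$, $w=t+iy$, sends the strip $|y|<\pi/2$ onto the right half-plane, and it sends $dt$ on $(0,\infty)$ to $d\mu$. Put
$$\Lambda(w)=L-a\log\cosh w,\quad\Omega=\frac2\pi\Lambda,\quad U=\Lambda+\log2+k\log\Omega,\quad\phi(w)=\frac2{\pi^2}\int_0^wU.$$
Let $\tau_1>0$ solve $\Lambda(\tau_1)=\ell$. For $|t|\le\tau_1$ and $|y|\le1$, the function $U$ is even and holomorphic, and
$$U(w)=(1+o(1))\Lambda(t),\qquad U'(w)=O(1),\qquad U''(w)=O(e^{-2|t|}+\ell^{-2}).\tag{3}$$
By Lemma 5, $M=\lfloor\phi(\tau_1)\rfloor=\nu(L)+o(L)$. Define $\tau$ and $t_j$ by
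$$\phi(\tau)=M,\qquad\phi(t_j)=j-\tfrac12\quad(1-M\le j\le M).$$
Then $\Lambda(\tau)=\ell+o(1)$ and $t_{1-j}=-t_j$. Let $B_0$ be the product (1) with the zeros $1/\cosh t_j$, $1\le j\le M$. From
$$\frac{\cosh w-\cosh s}{\cosh w+\cosh s}=\tanh\frac{w-s}2\,\tanh\frac{w+s}2\tag{4}$$
we obtain $B_0(z)=\prod_{j=1-M}^M\tanh((w-t_j)/2)$.

On the rectangle $|t|\le\tau$, $|y|\le1$ we have $\operatorname{Re}U>0$, so $\phi$ is real only for $y=0$. The zeros of $\cos\pi\phi$ there are thus the $t_j$, and they are simple. Consequently
$$B_0(z)=2A(w)e^{-U(w)}\cos\pi\phi(w)$$
with $A$ holomorphic on the rectangle. Since $z^a=e^{\Lambda-L}$, this means
$$z^pB_0(z)=e^{-L}\Big(\frac z{\Omega(w)}\Big)^kA(w)\cos\pi\phi(w).\tag{5}$$

**Estimate of the amplitude.** We claim that on the rectangle
$$\log|A(w)|\le C\eta(t),\qquad\eta(t)=\ell^{-1}+e^{-|t|/2}+Le^{(|t|-\tau)/2}.\tag{6}$$
The function $\eta$ is comparable to the harmonic function
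$$\ell^{-1}+\operatorname{Re}\frac1{\cosh(w/2)}+Le^{-\tau/2}\operatorname{Re}\cosh(w/2),$$
so it suffices to prove (6) on the boundary.

For the horizontal sides let
$$K(s)=-\log\Big|\tanh\frac{s+i}2\Big|=2\sum_{m\ge1\text{ odd}}\frac{\cos m}m\,e^{-m|s|}.$$
This function is smooth and even, its integral is $\pi(\pi/2-1)$, and $K,K',K''=O(e^{-|s|})$. Apply the midpoint rule with unit step to $u\mapsto K(t-\phi^{-1}(u))$ on $[-M,M]$. The error is bounded by the integral of the modulus of the second derivative, which is $O(1/\ell)$ because $\phi'\ge c\ell$ and $\phi''=O(1)$. For $y=\pm1$ this gives
$$-\log|B_0(z)|=\frac2{\pi^2}\int_{-\tau}^\tau K(t-s)U(s)\,ds+O(1/\ell).$$
By (3),
$$U(s)=U(t)+U'(t)(s-t)+O\big((s-t)^2(e^{-|t|/2}e^{|s-t|/2}+\ell^{-2})\big).$$
Extending the integral of the affine part to $\mathbb R$ costs $O(Le^{(|t|-\tau)/2})$, and the linear term then integrates to zero. Hence
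$$-\log|B_0(z)|=(1-2/\pi)U(t)+O(\eta(t)).$$
Moreover, (3) gives $\operatorname{Re}U(t+iy)=U(t)+O(\eta(t))$ for $|y|\le1$. Integrating in $y$, we obtain $\log|2\cos\pi\phi(t\pm i)|=\frac2\pi U(t)+O(\eta(t))$. These three estimates prove (6) for $y=\pm1$.

On the vertical sides, (3) shows that $\pi\phi=\pm\pi M+\alpha+i\beta$ with $|\alpha|\le|\beta|$. Thus $|\cos\pi\phi|^2=\cos^2\alpha+\sinh^2\beta\ge1$. As $|B_0|\le1$, we get $\log|A|\le\operatorname{Re}U=O(\ell)$, and (6) follows.

**Estimate of the error.** Let $B_1$ be the product (1) with a zero of multiplicity $\ell^2$ at $e^{-j}$ for every integer $j$ in $[0,2\ell]\cup[L/a-3\ell,L/a+\ell]$. Put $B=B_0B_1$. Then $\deg R_B\le M+O(\ell^3)=\nu(L)+o(L)$. For $|\arg z|\le\pi/4$, Lemma 2 gives
$$|B_1(z)|\le e^{-\ell^2/6}\quad\text{if }-\log|z|\in[-1,2\ell]\cup[L/a-3\ell,L/a+\ell].\tag{7}$$
It also gives $|1+B(z)|\ge1/7$, both for these $z$ and when $-\log|z|\ge L/a+\ell$. Let $x=1/\cosh t$ with $t\ge0$, and let $0\le j\le k$.

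*Case $t\ge\tau-\ell$.* Here $\lambda(x)\le2a\ell+1$, so $-\log|z|\ge L/a-3\ell$ on the disc $|z-x|\le x/2$. On this disc,
$$|z^aB(z)|\le e^{-L}\max(e^{3a\ell-\ell^2/6},e^{-a\ell}).$$
Thus $\mathcal E_B(z)=o(e^{-L})x^k$, and Cauchy's estimates give $\mathcal E_B^{(j)}(x)=o(e^{-L})$.

*Case $t\le\ell$.* If $|z-x|\le xL^{-2}$, then (4) with $s=t$ shows that one of the preimages $\pm w$ of $z$ lies within $C/L$ of $t$. At this preimage $A$ and $\cos\pi\phi$ are bounded. By (5) and (7), $|\mathcal E_B(z)|\le Ce^{-L-\ell^2/6}$. Since the disc has radius at least $e^{-\ell}L^{-2}$, we again obtain $\mathcal E_B^{(j)}(x)=o(e^{-L})$.

*Case $\ell\le t\le\tau-\ell$.* Put $\omega=\Omega(t)\ge c\ell$ and $z=x(1+u/\omega)$ with complex $|u|\le1$. As $(\log\cosh)'=1+o(1)$ near $t$, there is a preimage $w=t-(u+o(1))/\omega$. By (3), $\pi\phi(w)=\pi\phi(t)-u+o(1)$.

By (6), the function $A_1(w)=A(w)B_1(1/\cosh w)$ has modulus at most $1+o(1)$ on the unit disc about $t$. Hence $A_1(w)=A_1(t)+o(1)$ at our preimage. Also $B(z)=o(1)$. So (5) yields, uniformly in $t$ and $u$,
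$$\mathcal E_B(x(1+u/\omega))=e^{-L}(x/\omega)^k\big[A_1(t)\cos(\pi\phi(t)-u)+o(1)\big].$$
The remainder is holomorphic in $u$. Differentiating at $u=0$ gives $|\mathcal E_B^{(j)}(x)|\le(1+o(1))e^{-L}(x/\omega)^{k-j}$, which completes the proof. ∎

## 3 Main result

We first show that Lemma 6 is optimal and then pass to functions with several knots.

### 3.1 Best approximation of rectified power units

**Theorem 7.** *For all integers $0\le k<p$, as $n\to\infty$,*
$$E_{n,k}(\operatorname{RePU}_p)=(1+o(1))\,2^{p+1}\Big(\frac{\sqrt{(p-k)n}}e\Big)^ke^{-\pi\sqrt{(p-k)n}}.$$
*In particular,*
$$E_{n,1}(\operatorname{ReQU})=\Big(\frac8e+o(1)\Big)\sqrt n\,e^{-\pi\sqrt n}.$$
*The same holds if $\|f\|_{\mathcal C^k}$ is replaced by $\max|f^{(k)}|$ or by $\sum_{j\le k}\max|f^{(j)}|$.*

*Proof.* We reduce the theorem to a lower bound on the degree. Lemma 4 gives this bound up to $O(L\log L)$, which determines the shape of the error on most scales. On these scales we then recover the missing terms.

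**Reduction to a degree bound.** We shall prove that
$$R\in\mathcal R_n,\quad\max_{[-1,1]}|(\operatorname{RePU}_p-R)^{(k)}|\le e^{-L}\quad\Longrightarrow\quad n\ge\nu(L)-o(L).\tag{8}$$
To see that this suffices, define $L_n$ by $\nu(L_n)=n$. Since $\nu'(L)$ is comparable to $L$, we may apply Lemma 6 with $L_n-\delta$ and (8) with $L_n+\delta$ for any fixed $\delta>0$. This shows that all three best errors are $(1+o(1))e^{-L_n}$. Taking square roots in (2) gives
$$\pi\sqrt{an}=L_n+\log\big(2^{p+1}(L_n/(\pi e))^k\big)+o(1),$$
and the stated formula follows.

In proving (8) we may assume $n\le\nu(L)$. As $\nu(L+1/L)-\nu(L)=O(1)$, we may also assume the slightly stronger error bound $e^{-L-1/L}$.

**A first estimate.** Add a polynomial of degree less than $k$ to $R$, so that the derivatives of order less than $k$ of $\mathcal E=\operatorname{RePU}_p-R$ vanish at zero. Then $|\mathcal E^{(j)}(x)|\le e^{-L-1/L}|x|^{k-j}$ for $j\le k$. For large $L$, the function $R$ is neither $0$ nor $z^p$. Define
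$$G_+(z)=\frac{z^p-R(z)}{R(z)},\qquad G_-(z)=\frac1{G_+(-z)},\qquad H_\pm(z)=z^{-a}\big(z^pG_\pm(z)\big)^{(k)}.$$
The functions $G_\pm$ have degree at most $N=n+2p$ and the same defect $D$.

For $x\in I$ we have $G_\pm=\rho_\pm+\rho_\pm^2/(1-\rho_\pm)$, where $\rho_\pm(x)=\pm\mathcal E(\pm x)/(\pm x)^p$. Both $|\rho_\pm|$ and $|x^{-a}(x^p\rho_\pm)^{(k)}|$ are at most $e^{-\lambda-1/L}$. Since $x^j\rho_\pm^{(j)}=O(e^{-\lambda})$ for $j\le k$, the quadratic term contributes $O(e^{-2\lambda})$ to $G_\pm$ and to $H_\pm$. As $\lambda\ge\ell$ on $I$, it follows that
$$|G_\pm|\le e^{-\lambda}\quad\text{and}\quad|H_\pm|\le e^{-\lambda}\qquad\text{on }I.\tag{9}$$
Put $X_\pm=-\log|G_\pm|-\lambda\ge0$. Lemma 4 reads
$$\pi^2N\ge2\int_I\lambda\,d\mu+\int_I(X_++X_-)\,d\mu+\pi D.\tag{10}$$
Together with Lemma 5 and $n\le\nu(L)$, this implies
$$\int_I(X_++X_-)\,d\mu+D=O(L\log L).\tag{11}$$

Let $D_\pm$ be the part of $D(G_\pm)$ that comes from zeros and poles in the open right half-plane. Then $D_++D_-\le D$. By (10) and Lemma 5, assertion (8) follows once we show
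$$\int_IX_\pm\,d\mu\ge\int_I\Big(\log2+k\log\frac{2\lambda}\pi\Big)d\mu-\pi D_\pm-o(L).\tag{12}$$
The two signs play symmetric roles, and we treat the plus sign.

**Comparison with a model function.** We now use the coordinate $z=e^{-w}$, $w=t+iy$, in which $I$ becomes $[0,T]$ with $T=(L-\ell)/a$. Redefine $\Lambda(w)=L-aw$ and $\Omega=2\Lambda/\pi$, and put
$$g(w)=G_+(e^{-w}),\qquad h(w)=H_+(e^{-w}),\qquad q=\Lambda-\frac{i\Lambda^2}{\pi a},\qquad F=ge^q.$$
Direct computation gives
$$h=\prod_{m=0}^{k-1}(p-m-\partial_w)\,g,\qquad q'=i\Omega-a,\qquad|ge^\Lambda|=|F|\,e^{2y\Lambda(t)/\pi}.\tag{13}$$
For $0\le t\le T$ we have $\log|F(t)|=-X_+(e^{-t})$ and $\log|F(t+i\pi)|=X_-(e^{-t})$. Let $w_j=t_j+iy_j$ be the zeros and poles of $g$ in the strip $0<y<\pi$. Since $dx/x\le d\mu$, estimate (11) gives
$$\int_0^T\big(|\log|F(t)||+|\log|F(t+i\pi)||\big)dt+\sum_j\sin y_j=O(L\log L).\tag{14}$$
We claim that also
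$$\int_\ell^{T-\ell}\!\int_0^\pi|\log|F||\,dy\,dt=O(L\log L).\tag{15}$$

By the Poisson–Jensen formula, $\log|F|$ is the Poisson integral of its boundary values plus a signed sum of Green functions of the strip with poles at the $w_j$. There is no further term, because $G_+$ is rational and $\operatorname{Re}q=\Lambda(t)(1-2y/\pi)$ grows linearly. The Green function with pole $w_j$ has area integral $\pi y_j(\pi-y_j)\le C\sin y_j$. Thus (14) controls the Green functions, as well as the part of the Poisson integral coming from $[0,T]$.

For the remaining boundary values, note that $\log|\pm e^{-s}-\zeta|$ differs from $\max(-s,\log|\zeta|)$ by a function of uniformly bounded $L^1(\mathbb R)$-norm. On each boundary line, $\log|F|$ is therefore the sum of an $O(L^2)$-Lipschitz function and a function of $L^1$-norm $O(L^2)$. By (14), the Lipschitz part is $O(L^2(1+|s|))$. The Poisson kernel is $O(e^{-|t-s|})$ for $|t-s|\ge1$. Hence the points $s\notin[0,T]$ contribute $O(L^3e^{-\ell})$ when $\ell\le t\le T-\ell$. This proves (15).

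**Selection of scales.** Put $\kappa=\log^4L$ and $y_*=1/(k+1)$. Divide $[\ell,T-\ell]$ into intervals $J$ of length between one and two. Call $J$ *bad* if
$$\int_J\int_0^\pi|\log|F||\,dy\,dt+\sum_{t_j\in J}\sin y_j>\kappa.$$
By (14) and (15) there are $O(L/\log^3L)$ bad intervals. Let $Z$ be their union together with $\mathbb R\setminus[\ell,T-\ell]$. Mollify the indicator function of $\{\operatorname{dist}(t,Z)\ge2\log L\}$ at radius $\log L$. The resulting function $0\le\chi\le1$ vanishes within distance $\log L$ of $Z$ and satisfies
$$\chi''=O(\log^{-2}L),\qquad\int_0^T(1-\chi)\,dt=O(L/\log^2L).\tag{16}$$

Let $Q=\operatorname{supp}\chi\times[y_*/2,y_*]$ and $d(w)=\min(y_*/4,\min_j|w-w_j|)$. For $w\in Q$, the disc of radius $y_*/4$ about $w$ contains $O(\kappa)$ of the $w_j$. Removing their logarithmic singularities from $\log|F|$ leaves a harmonic function of $L^1$-norm $O(\kappa)$ on this disc. Interior estimates for harmonic functions therefore give, on $Q$,
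$$|\log|F||\le C\kappa\log(1/d),\qquad|(\log F)^{(m)}|\le C\kappa d^{-m}\quad(1\le m\le k).\tag{17}$$
Hence $|F^{(m)}/F|\le C(\kappa/d)^m$. Inserting $g=Fe^{-q}$ into (13) and using $q''=O(1)$, we obtain
$$\frac hg=(i\Omega)^k+O\Big(\sum_{m=1}^k|\Omega|^{k-m}(\kappa/d)^m\Big)\qquad\text{on }Q.\tag{18}$$

**Use of the derivative bound.** Let $\gamma(u)=\log|u+\sqrt{u^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$ with pole at infinity. It is subharmonic on $\mathbb C$ and vanishes on $[-1,1]$. Moreover $\gamma(u)\le\log(1+2|u|)$, and $\gamma(u)=\log|2u|+o(1)$ as $u\to\infty$. Composition with $\gamma$ is the classical source of the factor $2$ in lower bounds for real Chebyshev problems (compare [7]). Here we apply it to the derivative and set
$$v=\max\{\gamma(he^\Lambda),\log|ge^\Lambda|\}-\log|ge^\Lambda|-\log2-k\log|\Omega|$$
for $0<t<T$ and $|y|<\pi/2$. On the real axis $h$ is real, so the maximum vanishes there by (9). Thus
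$$v(t)=X_+(e^{-t})-\log2-k\log\Omega(t).\tag{19}$$
At a pole of $g$, the order of the pole of $h$ is larger by at most $k$. Consequently $v$ is locally a difference of subharmonic functions, and in the sense of measures
$$\Delta v\ge-2\pi\sum_{g(w)=0}\delta_w-2\pi k\sum_{g(w)=\infty}\delta_w.\tag{20}$$

We need two estimates on the size of $v$. For $y\ge0$, the bound on $\gamma$ and (13) give
$$|v|\le C\log L+|\log|F||+\log^+|h/g|.\tag{21}$$
Logarithmic differentiation shows that $|h/g|\le C(1+\sum_\zeta|z|/|z-\zeta|)^k$, where $\zeta$ runs over the $O(L^2)$ finite zeros and poles of $G_+$. Each summand has bounded mean over the rectangle $[\ell,T-\ell]\times[0,y_*]$. By Jensen's inequality, the mean of $\log^+|h/g|$ is $O(\log L)$. With (15) we obtain
$$\int_\ell^{T-\ell}\!\int_0^{y_*}|v|\,dy\,dt=O(L\log L).\tag{22}$$

On $Q$ we have the better estimate
$$\iint_Q|v|=o(L).\tag{23}$$
Indeed, suppose first that $d(w)\ge\ell^{-1/2}$. Since $|\Omega|\ge c\ell$, formula (18) gives $|h/g|=(1+o(1))|\Omega|^k$. By (13) and (17), $\log|ge^\Lambda|\ge c\ell-C\kappa\log\ell\to\infty$. Therefore
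$$\gamma(he^\Lambda)=\log|ge^\Lambda|+\log2+k\log|\Omega|+o(1),$$
and $v=o(1)$ uniformly at these points. The rest of $Q$ is covered by $O(L\log L)$ discs of radius $\ell^{-1/2}$ centered at points $w_j$. There (17), (18) and (21) give $|v|\le C\kappa\log(1/d)$. This part contributes $O(\kappa\ell^{-1}L\log^2L)=o(L)$, which proves (23).

Finally, choose a smooth function $\psi$ on $[0,\infty)$ with $0\le\psi(y)\le y$, such that $\psi(y)=y$ for $y\le y_*/2$ and $\psi(y)=0$ for $y\ge y_*$. Green's formula in the upper half-plane, with the test function $\chi(t)\psi(y)$, gives
$$\int v(t)\chi(t)\,dt=\int_{y>0}\chi\psi\,d(\Delta v)-\iint_{y>0}v\,(\chi''\psi+\chi\psi'').$$
The last integral is $o(L)$ by (16), (22) and (23).

A point $w_j$ with $0<y_j<y_*$ corresponds to a conjugate pair of zeros or poles of $G_+$ in the right half-plane. A pair of zeros contributes $2y_j$ to $D_+$, and a pair of poles contributes $\pi\ge2ky_j$. So (20) and $\psi(y)\le y$ yield
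$$\int v(t)\chi(t)\,dt\ge-\pi D_+-o(L).$$
Now insert (19). In the coordinate $t$, the measure $d\mu-\chi\,dt$ is positive on $[0,T]$ and has mass $O(L/\log^2L)$ by (16). Since $X_+\ge0$ and $\log\Omega=O(\log L)$, we obtain (12). This completes the proof. ∎

**Remark 8 (Comparison to polynomials).** For polynomials, approximating $f$ in $\mathcal C^1$ is equivalent to approximating $f'$ uniformly, up to a shift of the degree by one. For rational functions, Theorem 7 gives
$$\frac{E_{n,1}(\operatorname{ReQU})}{E_{n,0}(\operatorname{ReQU}')}=(1+o(1))\frac{\sqrt n}e.$$
This is the exact price, for ReQU, of requiring a rational antiderivative of degree $n$.

**Remark 9 (Best uniform approximants).** The best uniform approximants of ReQU are far from optimal in $\mathcal C^1$. Let $0<\alpha_1\le\alpha_0\le2\alpha_1$. Suppose that, for infinitely many $n$, some $R\in\mathcal R_n$ has uniform error at most $e^{-\alpha_0\sqrt n}$ and derivative error at most $e^{-\alpha_1\sqrt n}$. After normalizing $R(0)=0$ we have
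$$|G_\pm(x)|\le4\min(x^{-2}e^{-\alpha_0\sqrt n},\,x^{-1}e^{-\alpha_1\sqrt n})\qquad(4e^{-\alpha_1\sqrt n}\le x\le1).$$
Lemma 4 then gives $\alpha_1^2+(\alpha_0-\alpha_1)^2\le\pi^2$. By Theorem 7, the best uniform approximants allow every $\alpha_0<\sqrt2\,\pi$. Their $\mathcal C^1$-error is therefore at least $e^{-(1+o(1))\pi\sqrt{n/2}}$.

### 3.2 Splines and ReQU neural networks

In [4], splines are approximated by replacing each rectified unit separately with a rational function. We show that in one variable this strategy is optimal up to a constant factor, provided the replacements are those of Lemma 6. Constants may now depend on the spline, and $\asymp$ denotes equality up to constant factors.

**Theorem 10.** *Let $f\in\mathcal C^k([-1,1])$ be piecewise polynomial with knots $-1<\xi_1<\dots<\xi_m<1$, $m\ge1$. Let $p_i>k$ be the order of the first derivative of $f$ that jumps at $\xi_i$, and put $S=\sum_{i=1}^m(p_i-k)^{-1}$. Then*
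$$E_{n,k}(f)\asymp n^{k/2}e^{-\pi\sqrt{n/S}}.$$

*Proof.* Write
$$f(x)=Q_0(x)+\sum_{i=1}^mQ_i(x)\operatorname{RePU}_{p_i}(x-\xi_i)$$
with polynomials $Q_i$, where $Q_i(\xi_i)\ne0$ for $i\ge1$. Put $\nu_i=\nu_{p_i,k}$, and let $n(L)$ be the least degree for which a $\mathcal C^k$-error of at most $e^{-L}$ is attained. We claim that
$$n(L)=\sum_i\nu_i(L)+O(L).\tag{24}$$
By (2), this gives $\pi\sqrt{n(L)/S}=L+k\log L+O(1)$. The theorem then follows by taking $L=\pi\sqrt{n/S}-\frac k2\log n\pm C$.

For the upper bound in (24), replace $\operatorname{RePU}_{p_i}(x-\xi_i)$ by $2^{p_i}R_i((x-\xi_i)/2)$, with $R_i$ from Lemma 6 at accuracy $e^{-L-C}$.

For the lower bound, let $R\in\mathcal R_n$ satisfy $\|f-R\|_{\mathcal C^k}\le e^{-L}$. We separate the knots by contour integrals, as is done for the uniform norm in [3, Section 12]. Averaging over the radius of the contours will keep the loss of order $L$.

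**Growth on circles.** Fix $r_0\in(0,1)$ such that the discs $|z-\xi_i|\le2r_0$ are disjoint, avoid $\pm1$, and contain no zero of the respective $Q_i$. Put $\sigma(z)=\min(r_0,\min_i|z-\xi_i|)$. Let $\zeta_j$ be the poles of $R$ on the Riemann sphere, and write $\sigma_j=\sigma(\zeta_j)$. For $0<r<r_0$ different from all $\sigma_j$, set
$$W(r)=\sum_j\log\frac{r+\sigma_j}{|r-\sigma_j|},\qquad N(r)=\#\{j:\sigma_j>r\}.$$

Let $\Phi$ be the inverse of $u\mapsto(u+1/u)/2$ that maps the complement of $[-1,1]$ onto the unit disc. The Green function of this complement is
$$\Gamma(z,\zeta)=\frac12\log\Big(1+\frac{(1-|\Phi(z)|^2)(1-|\Phi(\zeta)|^2)}{|\Phi(z)-\Phi(\zeta)|^2}\Big).$$
We have $1-|\Phi|\le C\sigma$, and $\sigma\circ\Phi^{-1}$ is Lipschitz. For $|z-\xi_i|=r$ it follows that
$$\Gamma(z,\zeta_j)\le\frac12\log\Big(1+\frac{Cr\sigma_j}{(r-\sigma_j)^2}\Big)\le C\log\frac{r+\sigma_j}{|r-\sigma_j|}.$$
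The maximum principle gives $\log|R|\le C+\sum_j\Gamma(\cdot,\zeta_j)$. Hence $|R|\le Ce^{C_0W(r)}$ on these circles, for a constant $C_0$.

**Localization at a knot.** Let $P_i$ be the polynomial piece of $f$ to the left of $\xi_i$. The function $(R-P_i)/Q_i$ approximates $\operatorname{RePU}_{p_i}(x-\xi_i)$ on $[\xi_i-r_0,\xi_i+r_0]$ with $\mathcal C^k$-error $O(e^{-L})$. Write it as $R_{\rm in}+R_{\rm out}$, where $R_{\rm in}$ is the sum of the principal parts at the $n_i(r)$ poles in $|z-\xi_i|<r$. Inside this disc, $R_{\rm out}$ is the Cauchy integral of $(R-P_i)/Q_i$ over the circle. Its $j$-th Taylor coefficient at $\xi_i$ is therefore at most $Ce^{C_0W(r)}r^{-j}$ in modulus.

Let $b\ge1$ be a parameter. The constants below depend on neither $b$ nor $r$. Put $\rho=re^{-b}$, and replace $R_{\rm out}$ by its Taylor polynomial of degree $s=\lceil2(C_0W(r)+L)/b\rceil$. In the variable $u=(x-\xi_i)/\rho\in[-1,1]$, this changes the $k$-th derivative by at most
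$$Ce^{C_0W(r)}\sum_{j>s}j^ke^{-bj}\le Ce^{-L}.$$
After division by $\rho^{p_i}$ we have a real rational function of $u$, of degree at most $n_i(r)+s$, whose $k$-th derivative is within $C\rho^{-p_i}e^{-L}$ of that of $\operatorname{RePU}_{p_i}$. By (8),
$$n_i(r)+s\ge\nu_i(L)-CL\big(b+\log(1/r)\big).$$
Here (8) is needed only when $C\rho^{-p_i}\le e^{L/2}$. Otherwise the right-hand side is negative, once its constant is large enough.

**Averaging.** Since $n\ge N(r)+\sum_in_i(r)$, summation over $i$ gives
$$n\ge\sum_i\nu_i(L)+N(r)-\frac{C_1}bW(r)-CL\big(b+\log(1/r)\big).\tag{25}$$
We integrate against $r^{-1/2}dr$ over $(0,r_0)$ and use
$$\int_0^{r_0}N(r)\frac{dr}{\sqrt r}=2\sum_j\sqrt{\sigma_j},\qquad\int_0^{r_0}W(r)\frac{dr}{\sqrt r}\le C_2\sum_j\sqrt{\sigma_j},$$
where $C_2=\int_0^\infty\log\frac{r+1}{|r-1|}\,\frac{dr}{\sqrt r}<\infty$. For $b=\max(1,C_1C_2)$, the two middle terms of (25) together have a nonnegative integral. Hence $n\ge\sum_i\nu_i(L)-O(L)$, which proves (24). ∎

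A ReQU network with one input and one output, of any depth, realizes a piecewise polynomial of class $\mathcal C^1$. Unless it is a polynomial on $[-1,1]$, Theorem 10 gives the exact order of its best rational $\mathcal C^1$-approximation. For one hidden layer the result reads as follows.

**Corollary 11.** *Let $f(x)=Q(x)+\sum_{i=1}^mc_i\operatorname{ReQU}(x-\xi_i)$ with a polynomial $Q$, nonzero coefficients $c_i$, and $m\ge1$ distinct knots $\xi_i\in(-1,1)$. Then*
$$E_{n,1}(f)\asymp\sqrt n\,e^{-\pi\sqrt{n/m}}.$$
*In particular, a quadratic B-spline with four simple knots in $(-1,1)$ has $E_{n,1}(f)\asymp\sqrt n\,e^{-\pi\sqrt n/2}$.*

*Proof.* Apply Theorem 10 with $k=1$ and $p_i=2$. ∎

## 4 Conclusions

We have determined the error of best rational $\mathcal C^k$-approximation of rectified power units, including the constant, and its exact order for univariate splines. In both cases the error exceeds that of best uniform approximation of the $k$-th derivative by a factor of order $n^{k/2}$.

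Two questions remain open. The first concerns noninteger powers, for which the functions $R_B$ and $G_\pm$ are no longer rational. The second is whether the normalized error in Theorem 10 has a limit, and how this limit depends on the positions of the knots.
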